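# Faster High-Accuracy Algorithms for Multicommodity Flow with Many Commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give randomized algorithms that compute a $(1+\varepsilon)$-approximation to the maximum multicommodity flow, the maximum concurrent flow and the maximum cost-bounded concurrent flow in time
$$\big(\sqrt{Kn}\,m^{3/2}+m^{7/3}\big)\,m^{o(1)}\log^{O(1)}(mU/\varepsilon).$$
Here the graph has $n$ vertices and $m$ edges, the data are integers of size at most $U$, and the commodities have $K\le n$ distinct sources. The exponent $7/3$ uses the matrix multiplication bounds announced in 2026; with the earlier bounds it is $2.415$. The main tool is a data structure that applies the inverse of a sparse matrix to a vector in subquadratic time.

## 1 Introduction

Suppose that we must route many commodities through one network, and that we put a length on every edge. Once the lengths are fixed the commodities stop interacting. Each looks for short routes, and those with a common source can be served together. We then compare loads with capacities, correct the lengths, and repeat. The running time depends on the number of corrections, the cost of rerouting, and the cost of working out a correction.

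Garg and Könemann [13] correct each length separately by a multiplicative rule. For $k$ commodities they obtain a $(1+\varepsilon)$-approximation in time $\tilde O(\varepsilon^{-2}km^2)$ for maximum multicommodity flow, and $\tilde O(\varepsilon^{-2}(k+m)m)$ for concurrent flow with or without a cost bound. By grouping commodities with a common source, Fleischer [12] and Karakostas [17] reduced these bounds to $\tilde O(\varepsilon^{-2}m^2)$. Mądry [22] obtained $\tilde O(\varepsilon^{-2}(m+k)n)$. Chen, Graur and Sidford [6] obtained $\varepsilon^{-1}km^{1+o(1)}$ for maximum and concurrent flow.

A polylogarithmic dependence on $1/\varepsilon$ has been much more expensive, and even two commodities then capture linear programming [9]. With $K$ distinct sources, the best bounds we know of are:

- $(Km)^{\omega+o(1)}$ by general linear programming [7, 15], where $\omega$ is the matrix multiplication exponent;
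- $\tilde O((m+Kn)^{5/2})$ by Lee and Sidford [20];
- $\tilde O(K^{5/2}\sqrt m\,n^{\omega-1/2})$ by van den Brand and Zhang [5];
- $\tilde O(m^3)$ by applying a cutting plane method [21] to the lengths.

**Our Contributions.** We solve all three problems, for integer data, with high probability in time
$$\hat O\big(\sqrt{Kn}\,m^{3/2}+m^{5/2-\delta}\big),\qquad \delta=\min\Big\{\frac16,\ \frac\alpha2,\ \frac{5-2\omega}3\Big\},$$
where $\alpha$ is the dual exponent of matrix multiplication. The bounds $\omega\le 9/4$ and $\alpha\ge1/2$ of the preprints [25, 28] give $\delta=1/6$. The time is then $\hat O(nm^{3/2}+m^{7/3})$ however many commodities there are. The bounds $\omega<2.372$ and $\alpha>0.32$ of [30] give $\delta>0.085$.

| Instance | Previous best | Our running time |
|---|---|---|
| $K=n,\ m=O(n)$ | $m^3$ [21] | $m^{5/2}$ |
| $K=n^{2/3},\ m=O(n)$ | $m^3$ [21] | $m^{7/3}$ |
| $K=n,\ m=n^{6/5}$ | $m^3$ [21] | $m^{7/3}$ |
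| $K=n,\ m=\Theta(n^2)$ | $m^{5/2}$ [20] | $m^{7/3}$ |

Table 1: Running times at high accuracy, with $\delta=1/6$ and subpolynomial factors omitted.

Our bound improves on $\tilde O(\varepsilon^{-2}m^2)$ once $1/\varepsilon$ is polynomially larger than $m^{1/4}$. It improves on $\varepsilon^{-1}nm$ once $1/\varepsilon$ is polynomially larger than $\sqrt m+m^{4/3}/n$. For fixed $\varepsilon$ the approximation schemes remain faster, as do [5, 7, 15] when there are very few sources.

We use an interior point method that corrects the lengths $\tilde O(\sqrt m)$ times. Each correction solves a dense $m\times m$ system whose right-hand side depends on the previous correction. Even with the inverses in hand this would take time $m^{5/2}$. Section 2 shows how to avoid reading the inverse. Section 3 gives the interior point method, and Sections 4 to 6 apply it.

The data structure combines Dixon's lifting [10] with a formula of Birmpilis, Labahn and Storjohann [3] for the fractional part of an inverse. It uses baby steps and giant steps in the manner of [11, 16]. From Kelner [18] we take the idea of perturbing a system so that it becomes the identity modulo the lifting base.

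Weighting a barrier by leverage scores is due to Vaidya [29] and to Lee and Sidford [19], and damping the weights by a small change of exponent appears in [4, 19]. Our scores are those of the coupling constraints alone, so the $Kn$ conservation constraints do not enter the number of corrections. Lazy low-rank updates of an inverse are standard [7, 20].

**Conventions.** The notation $\tilde O$ hides powers of $\log R$, where $R\ge m$ is polynomial in $mU/\varepsilon$ in the applications. We write $\hat O(f)$ for $\tilde O(fm^\theta)$ with an arbitrary fixed $\theta>0$. A number is *short* if it has $\tilde O(1)$ bits. High probability means $1-R^{-c}$ for any chosen constant $c$.

Let $\mathrm{MM}(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Its exponent is symmetric in the three arguments. The exponent of $\mathrm{MM}(m,m,m^a)$ is convex in $a$ and equals $2$ for $a\le\alpha$.

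## 2 Solving a linear system many times

Let $M$ be a nonsingular $m\times m$ matrix of short integers with $\|M^{-1}\|\le2^{\tilde O(1)}$. We are given its entries. We also have a procedure that multiplies it exactly by a short integer vector in time $\tilde O(T)$, where $T\ge m^{3/2}$. Short integer vectors $r$ arrive later, and we want $M^{-1}r$ to a prescribed number $\tilde O(1)$ of binary places.

Let $\Xi$ be a random 0/1 matrix whose entries are independently $1$ with probability $m^{-1/2}$, and put
$$H=2^gM+I+2\Xi .$$
For a large enough $g=\tilde O(1)$ we have $\|H^{-1}\|\le1$, and $2^gH^{-1}$ is as close to $M^{-1}$ as required. So it suffices to solve systems in $H$. With high probability a product with $H$ takes time $\tilde O(T)$.

Since $H\equiv I \pmod 2$, its determinant is odd. Write $r\sim r'$ if $H^{-1}(r-r')$ is integral. To *halve* an integer vector $r$, let $x\in\{0,1\}^m$ be $r \bmod 2$ and form the integer vector $r'=(r-Hx)/2$. Then
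$$2r'\sim r,\qquad H^{-1}r'=(H^{-1}r-x)/2. \tag{1}$$
Repeated halving keeps a short vector short. Moreover, $e$ halvings yield $x\in\{0,\dots,2^e-1\}^m$ with $Hx\equiv r\pmod{2^e}$.

We use the following result of [3], the outer product adjoint formula. A Las Vegas algorithm with $\hat O(m^\omega)$ bit operations finds the invariant factors $s_1,\dots,s_c$ of $H$ that exceed $1$, and vectors $a_i,b_i\in\{0,\dots,s_i-1\}^m$, such that
$$H^{-1}-\sum_{i=1}^c a_ib_i^T/s_i\quad\text{is integral.} \tag{2}$$
The product of the $s_i$ is $|\det H|$.

Fix an integer $t\le\sqrt m$, and fix $h=\tilde O(1)$ with $2^h>2\|r\|_1$ for all admissible $r$. Let $J_i=\lceil(\log_2s_i+h)/t\rceil$, and let braces denote entrywise fractional parts. For $0\le j\le J_i$ we store
$$u_{ij}=H\{2^{jt}a_i/s_i\},\qquad v_{ij}=H^T\{2^{jt}b_i/s_i\},$$
together with the leading $\tilde O(1)$ bits of $H^{-1}u_{ij}$. A vector $r$ is processed in four steps.

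1. Find $x$ with $Hx\equiv r\pmod{2^{t+h}}$ by halving. Compute all the numbers $v_{ij}^Tx$, and from them all the numbers $b_i^Tr$.
2. Write $2^tb_i^Tr \bmod s_i$ in binary as $\sum_{j<J_i}\sum_{e<t}\theta_{ije}2^{jt+e}$. For $0\le e<t$ compute $g_e=\sum_{i,j}\theta_{ije}u_{ij}$ exactly and $H^{-1}g_e$ approximately.
3. Start from $r_0=0$ and obtain $r_{e+1}$ by halving $r_e+g_e$. Track $H^{-1}r_e$ approximately, using (1).
4. Find the integer vector $H^{-1}(r-r_t)$ by halving, and add it to the approximation of $H^{-1}r_t$.

### 2.1 Analysis

**Claim 2.1.** *The vectors $u_{ij}$ and $v_{ij}$ are integral and short.*

*Proof.* The group $H^{-1}\mathbb Z^m/\mathbb Z^m$ has order $\prod s_i$. By (2) it lies in the group generated by the vectors $a_i/s_i$, which has order at most $\prod s_i$. The two groups are therefore equal, so $Ha_i/s_i$ is integral. Transposing shows that $H^Tb_i/s_i$ is integral. Shortness holds because fractional parts lie in $[0,1)$. □

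**Claim 2.2.** *The four steps can be carried out, and they return $H^{-1}r$ to the required accuracy.*

*Proof.* Let $y_{ij}=2^t\{2^{jt}b_i/s_i\}-\{2^{(j+1)t}b_i/s_i\}$. This integer vector holds the $j$th group of $t$ bits of $b_i/s_i$. We have
$$y_{ij}^Tr\equiv y_{ij}^THx=(2^tv_{ij}-v_{i,j+1})^Tx\pmod{2^{t+h}}.$$
Since $|y_{ij}^Tr|<2^{t+h-1}$, this determines $y_{ij}^Tr$. The sum $\sum_{j<J_i}2^{-(j+1)t}y_{ij}^Tr$ differs from $b_i^Tr/s_i$ by at most $2^{-J_it}\|r\|_1<1/(2s_i)$. Rounding gives $b_i^Tr$, which completes Step 1.

Modulo integer vectors, (2) gives
$$H^{-1}\sum_e2^eg_e\equiv\sum_i2^t(b_i^Tr)\,a_i/s_i\equiv2^tH^{-1}r .$$
By (1), $2^tr_t\sim\sum_e2^eg_e$. Hence $2^tr_t\sim2^tr$, and so $r_t\sim r$ because $\det H$ is odd. Thus $H^{-1}(r-r_t)$ is integral. It is also short, so $\tilde O(1)$ halvings determine it.

Each use of (1) halves the error in the tracked vector. The final error is therefore at most the largest error in any $H^{-1}g_e$. □

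### 2.2 Running time

**Claim 2.3.** *With high probability $c=\tilde O(\sqrt m)$.*

*Proof.* For every outcome of $\Xi$ we have $|\det H|\le2^{mh'}$, with a fixed $h'=\tilde O(1)$. Suppose that $c\ge c_0$. Then $H$ has corank at least $c_0$ modulo some odd prime $p$. Since $p^{c_0}$ divides $\det H$, we have $p\le2^{mh'/c_0}$.

For this $p$, some $c_0$ columns lie in the span of the others. Fix $p$ and these columns, and condition on the other columns. We use Odlyzko's argument [24]. In a subspace of codimension at least $c_0$, some $c_0$ coordinates are determined by the rest. Each chosen column therefore lies in the span with probability at most $(1-m^{-1/2})^{c_0}$. The total probability is at most
$$2^{mh'/c_0}\,m^{c_0}\,e^{-c_0^2/\sqrt m},$$
which is small enough for some $c_0=\tilde O(\sqrt m)$. □

Since $\sum_i\log s_i=\tilde O(m)$, there are $\tilde O(m/t)$ pairs $(i,j)$. The binary expansions we need have $\tilde O(m^2)$ bits in all and are found by fast division. Two matrix products with their leading bits, followed by rounding, give the $u_{ij}$ and $v_{ij}$.

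A right-hand side needs $\tilde O(t)$ halvings. Writing $x$ as an $m\times(t+h)$ matrix of bits makes Step 1 a matrix product. Step 2 is also a matrix product. The long integers $b_i^Tr$ take $\tilde O(m)$ further bit operations. Several right-hand sides can share the two products.

**Theorem 2.1.** *Let $M$, $T\ge m^{3/2}$ and $t\le\sqrt m$ be as above. There is a preprocessing algorithm that takes time $\hat O(m^\omega)$ and succeeds with high probability. After it, any $b$ systems in $M$ with short right-hand sides can be solved to a prescribed number $\tilde O(1)$ of binary places with $\tilde O(tbT+\mathrm{MM}(m,m/t,tb))$ bit operations.*

For example, if $T=m^{3/2}$ and $\alpha\ge1/3$, then one solve takes time $\hat O(m^{7/4})$.

## 3 Coupled circulations

We are given $K\le m$ connected directed graphs, called *blocks*. Each has at most $m$ arcs, loops are allowed, and every arc has a lower and an upper bound. Let $f$ consist of one circulation in each block that respects the bounds. We want to minimize $\|Af-h\|_1$ within additive error $1/R$, where $A$ has $m$ rows and $O(1)$ nonzero entries per column.

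All data are short and of absolute value at most $R$. We are also given such an $f$ at distance at least $1/R$ from every bound. Let $S$ be $m$ plus the total number of vertices in the blocks.

Give each arc two variables, its distances from its two bounds. Add a block $0$ of variables $z^+,z^-\in\mathbb R^m$, with coupling columns $I$ and $-I$. After renaming $A$ and $h$, the problem becomes
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=h,\quad Bx=h',\quad x\ge0 .$$
Here $c^Tx=\mathbf 1^T(z^++z^-)$, and $B$ is block diagonal with no rows for block $0$.

Let $N=O(Km)$ be the number of variables. By enlarging $R$ polynomially we may assume that it exceeds $N$, any needed constant, the entries of $A$ and $h$, and all feasible values of the variables outside block $0$. Set
$$L=\ln R,\qquad \beta=\frac mN,\qquad \xi=\frac1{30L},\qquad\gamma=\frac\xi{400},\qquad p=\Big\lceil\frac L\gamma\Big\rceil .$$

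A *state* consists of lengths $\ell\in(-1,1)^m$, positive weights $w\in\mathbb R^N$, and $\mu>0$. It determines
$$x=\arg\min\Big\{(c+A^T\ell)^Tx-\mu\sum_iw_i\ln x_i\ :\ Bx=h'\Big\}.$$
Each block computes its own part of $x$. The slacks $s_i=\mu w_i/x_i$ satisfy $s=c+A^T\ell-B^T\pi$ for some $\pi$. Put $r=Ax-h$ and $W=\sum_iw_i$.

Let $d_i=x_i/\sqrt{w_i}$ and $\Lambda=\mathrm{diag}(d_i^{1-\xi})$. Let $\Pi$ be the orthogonal projection onto $\ker(B\Lambda)$, and define
$$C=\Pi\Lambda A^T,\qquad G=C^TC,\qquad E=CG^{-1}C^T,$$
$$\sigma_i=E_{ii},\qquad\tau_i=\sigma_i+\beta,\qquad q_i=\tau_i/w_i .$$
Block $0$ makes $G$ positive definite. Thus $E$ is a projection of rank $m$, and $\sum\tau_i=2m$.

Products and quotients of vectors are entrywise. We write $\|v\|_w^2=\sum w_iv_i^2$, $\|\zeta\|_G=\|C\zeta\|$ and $\|r\|_*^2=r^TG^{-1}r$. A subscript $j$ selects the rows of block $j$. The identity
$$\|C_j\zeta\|=\min_\pi\big\|\big(\Lambda(A^T\zeta-B^T\pi)\big)_j\big\| \tag{3}$$
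shows that $\|C_j\zeta\|$ is monotone and homogeneous in $\Lambda$.

The algorithm starts from $\ell=0$ and $\mu=R^{10}$. The initial weights are $2$ in block $0$ and $2\beta$ elsewhere. The state then moves for $14L$ units of time according to
$$\dot\mu=-\mu,\qquad \dot w_i=(u_i-1)w_i,\qquad\dot\ell=\mu\zeta ,$$
and so it ends with $\mu=R^{-4}$. The *controls* $u$ and $\zeta$ are piecewise constant. Their ideal values are
$$\psi_i=q_i^{p-1},\qquad\zeta^*=(\|r\|_*/\gamma)^{p-2}\,G^{-1}r/\gamma .$$
A weight thus rises quickly when it falls below its score, and the lengths move quickly when the residual is large.

The controls are *accurate* if
$$|u_i-\psi_i|\le\gamma\psi_i\ \text{ for all } i,\qquad\|\zeta-\zeta^*\|_G\le\gamma(1+\|\zeta^*\|_G).$$
A state is *good* if $\max_iq_i\le1+\xi$, $\|r\|_*\le2\gamma$ and $W\le R^2$. At the end we return $x-\Delta$, where $\Delta=\Lambda CG^{-1}r$.

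### 3.1 Analysis

**Claim 3.1.** *In a good state $w_i\ge\beta/2$, $R^{-19}\le x_i\le R^{13}$ and $d_i/2\le\Lambda_{ii}\le2d_i$. The point $x-\Delta$ is feasible, and its cost is within $2\mu W$ of the optimum.*

*Proof.* The first bound follows from $q_i\le2$. Let $x^\circ$ be the given interior point. Summing over the variables outside block $0$ gives
$$s^Tx^\circ=s^Tx+\ell^TA(x^\circ-x)\le R^{12}+R^4,$$
so $s_i\le2R^{13}$ there. The slacks of block $0$ are $1\pm\ell_e$. Hence $x_i=\mu w_i/s_i\ge R^{-19}$ for all $i$, and $\min(z_e^+,z_e^-)\le R^{12}$.

We have $B\Delta=0$, $A\Delta=r$ and
$$|\Delta_i|\le\Lambda_{ii}\sqrt{\sigma_i}\,\|r\|_*\le3\gamma\Lambda_{ii}\sqrt{w_i}.$$
As $\Lambda_{ii}\le1+d_i$, this is at most $(x_i+R)/4$. Row $e$ of $A(x-\Delta)=h$ now gives $|z_e^+-z_e^-|\le(z_e^++z_e^-)/4+4R^3$. Therefore $z_e^\pm\le R^{13}$.

It follows that $d_i\in[R^{-20},R^{20}]$, and so $d_i^{\pm\xi}\le e^{2/3}<2$. The bound on $\Delta$ then improves to $|\Delta_i|\le x_i/2$, which proves feasibility. Finally, for any feasible $x^*$,
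$$c^T(x-\Delta-x^*)=s^T(x-\Delta-x^*)\le2\mu W. \qquad\square$$

It therefore suffices to keep the state good. Let
$$\rho=u-2=\frac{\dot x}x+\frac{\dot s}s,\qquad y=\frac{\dot x}x-\frac{\dot s}s,$$
$$X=\|\rho\|_w,\qquad Y=\|y\|_w,\qquad V=\|\psi\|_\tau .$$

Let $\Pi'$ and $C'$ be defined like $\Pi$ and $C$, with $\mathrm{diag}(d)$ in place of $\Lambda$. Differentiating $Bx=h'$ shows that $\sqrt w\,\dot x/x$ lies in the range of $\Pi'$. Differentiating the formula for $s$ shows that $\Pi'(\sqrt w\,\dot s/s)=C'\zeta$. Hence
$$\sqrt w\,\frac{\dot x}x=\Pi'\sqrt w\rho-C'\zeta,\qquad\sqrt w\,y=(2\Pi'-I)\sqrt w\rho-2C'\zeta,\qquad\dot r=C'^T\Big(\sqrt w\,\frac{\dot x}x\Big). \tag{4}$$
In particular $\sum_iw_i(\dot x_i/x_i)(\dot s_i/s_i)=\dot r^T\zeta$. In a good state, (3) and Claim 3.1 show that $\|C'_jv\|$ and $\|C_jv\|$ agree within a factor $2$ for every $v$. We obtain
$$Y^2=X^2-4\dot r^T\zeta,\qquad\|\zeta\|_G\le X+Y,\qquad\|\dot r\|_*\le X+Y. \tag{5}$$

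Next, $\dot\Lambda=D\Lambda$ for $D=\frac{1-\xi}2\mathrm{diag}(y-1)$. The complementary projection $I-\Pi$ has derivative $\Pi D(I-\Pi)+(I-\Pi)D\Pi$. Consequently
$$\dot C=(2\Pi-I)DC,\qquad\dot G=2C^TDC,\qquad\dot E=\mathcal JDE+ED\mathcal J, \tag{6}$$
where $\mathcal J=2\Pi-I-E$. The range of $E$ lies in that of $\Pi$, so $\|\mathcal J\|\le1$ and $\mathcal JE=0$. Also $\|\mathrm{diag}(v)E\|_F=\|v\|_\sigma$ for every $v$. In a good state, the Cauchy–Schwarz inequality therefore gives
$$\sum_i\psi_i\dot\sigma_i\le(1-\xi)\|\psi\|_\sigma\|y\|_\sigma\le(1-\xi/2)VY, \tag{7}$$
and we also have
$$\|G^{-1/2}\dot GG^{-1/2}\|\le\sqrt2\,Y+1,\qquad\|G^{-1/2}\dot GG^{-1/2}\|_F\le\sqrt2\,Y+\sqrt m. \tag{8}$$
The factor $1-\xi/2$ in (7) is the reason for the exponent in $\Lambda$.

Our potential is $\Psi=2\Phi+4\Theta+6W$, where
$$\Phi=\frac1p\sum_iw_iq_i^p,\qquad\Theta=\frac\gamma p\Big(\frac{\|r\|_*}\gamma\Big)^p .$$

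**Claim 3.2.** *In a good state with accurate controls,*
$$\dot\Psi\le-100\gamma(V^2+Y^2)-W+8m/\gamma .$$

*Proof.* We have $\dot\Phi=\sum\psi_i\dot\sigma_i-(1-1/p)\sum\tau_i\psi_i(u_i-1)$. Moreover
$$\sum\tau_i\psi_i\le\sqrt{2m}\,V\le\gamma V^2+\frac m{2\gamma}.$$
Using (7), $1/p\le\gamma$ and $u_i\ge(1-\gamma)\psi_i$, we get
$$2\dot\Phi\le(1-\xi/2)(V^2+Y^2)-(2-6\gamma)V^2+m/\gamma .$$

The gradient of $\Theta$ with respect to $r$ is $\zeta^*$. By (8), the change in $G$ contributes at most $\gamma(\sqrt2Y+1)\|\zeta^*\|_G$ to $\dot\Theta$. Accuracy and (5) give $1+\|\zeta^*\|_G\le2(1+X+Y)$. Hence $\dot\Theta\le\dot r^T\zeta+5\gamma(1+X+Y)^2$, and (5) yields
$$4\dot\Theta\le X^2-Y^2+60\gamma(1+X^2+Y^2).$$

Separating the cases $q_i\ge1$ and $q_i<1$ shows that $w_i\psi_i^2\le\tau_i(\psi_i^2+1)$ and $w_i\psi_i\le\tau_i(\psi_i+1)$. Since $u\ge0$, we have $(u_i-2)^2\le u_i^2+4$. Thus
$$X^2\le(1+3\gamma)(V^2+2m)+4W,\qquad\dot W\le2\gamma V^2+4m+m/\gamma-W. \tag{9}$$
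In particular $(1+60\gamma)X^2\le(1+64\gamma)V^2+4m+5W$.

Now add the bounds. The coefficients of $V^2$, $Y^2$ and $W$ are $82\gamma-\xi/2$, $60\gamma-\xi/2$ and $-1$. The other terms sum to at most $8m/\gamma$. Since $\xi=400\gamma$, the claim follows. □

At the start, block $0$ contributes to $G$ a multiple of the identity that is at least $R^{10}I$. The other rows of $C$ have Frobenius norm at most $R^4$, and $\|r\|\le R^4$. So $\sigma_i\le R^{-2}\le\beta$ outside block $0$. It follows that initially $q_i\le1$, $\|r\|_*\le\gamma$, $W\le6m$ and $\Psi=O(m)$.

As long as the state has been good and the controls accurate, Claim 3.2 and (9) give
$$\Psi=O(mL^2),\qquad\int(X^2+Y^2)=\tilde O(m). \tag{10}$$
The first bound implies $W<R^2$, $q_i^{p-1}\le R^4$ and $(\|r\|_*/\gamma)^p\le R^4$. By the choice of $p$, all three conditions for a good state then hold with room to spare. Claim 3.1 also keeps $1\pm\ell_e=\mu w_i/x_i$ bounded away from zero. By continuity, accurate controls keep the state good until the end.

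### 3.2 Phases and steps

We divide time into *phases*, during which $\zeta$ is fixed. Each block divides a phase into its own *steps*, during which its part of $u$ is fixed. Let $\eta$ be a small constant multiple of $\gamma^2/p$, and define the speeds
$$\nu_j=\sqrt\beta+\|\rho_j\|_w+\|C_j\zeta\|,\qquad\nu^2=m+\sum_j\nu_j^2 .$$

At the start of a phase, Section 3.3 provides a matrix $Q=FF^T$ with $\|F^TGF-I\|\le\eta$. We set
$$\zeta=(r^TQr/\gamma^2)^{p/2-1}\,Qr/\gamma .$$
It also provides $F\Gamma_1,F\Gamma_2,\dots$, where the $\Gamma_a$ are fresh Gaussian Johnson–Lindenstrauss matrices with $O(L/\eta^2)$ columns.

At the start of its $a$th step, block $j$ recomputes its part of $x$ and sets
$$u_i=\big((\beta+\|e_i^TCF\Gamma_a\|^2)/w_i\big)^{p-1}.$$
It records its speed $\bar\nu_j$ at that moment, and the step lasts for time $\eta\sqrt\beta/\bar\nu_j$. The phase ends, cutting short all current steps, when the integral of $(m+\sum\bar\nu_j^2)^{1/2}$ over the phase reaches $\eta$. A priority queue processes the steps in order of time.

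**Claim 3.3.** *With high probability, the controls are accurate as long as the state has been good.*

*Proof.* By (4), $\|(\dot x/x)_j\|_w\le2\nu_j$ and $\|y_j\|_w\le4\nu_j$. Since $w_i\ge\beta/2$, the logarithms of $x_i$, $w_i$ and $\Lambda_{ii}$ in block $j$ change at rate $O(\nu_j/\sqrt\beta)$. By (3), so does $\ln\nu_j$. All these quantities therefore change by a factor $e^{\pm O(\eta)}$ during a step.

In particular $\int\nu=O(\eta)$ over a phase. By (8) and (5), throughout the phase $\|F^TGF-I\|=O(\eta)$, and $r$ stays within $O(\eta)$ of its initial value $r_0$ in the norm $\|\cdot\|_*$.

Write $G^{1/2}F=(I+O(\eta))O_1$ with $O_1$ orthogonal. The vectors $g=O_1F^Tr_0/\gamma$ and $g^*=G^{-1/2}r/\gamma$ differ by $O(\eta/\gamma)\le1/p$. We have
$$G^{1/2}\zeta=(I+O(\eta))\|g\|^{p-2}g,\qquad G^{1/2}\zeta^*=\|g^*\|^{p-2}g^* .$$
Within distance $1/p$ of $g^*$, the map $g\mapsto\|g\|^{p-2}g$ has derivative of norm $O(p)(1+\|g^*\|^{p-1})$. So the error in $\zeta$ is $O(p\eta/\gamma)(1+\|\zeta^*\|_G)$, as required.

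Now imagine that the phase were not cut short. The state of a block at the start of its $a$th step would be independent of $\Gamma_a$. So with high probability the estimate of $\|e_i^TCF\|^2$ is correct within a factor $e^{\pm O(\eta)}$ at that moment. By (6),
$$\dot C_jF=\tfrac{1-\xi}2\big((2\Pi-I)\,\mathrm{diag}(y)\,CF-CF\big)_j .$$
The first term has Frobenius norm $O(\|y_j\|_\sigma)=O(\nu_j)$. The second only rescales the rows, and a step lasts for time at most $\eta$. Hence $(\beta+\|e_i^TCF\|^2)^{1/2}$ changes by a factor $e^{\pm O(\eta)}$ during the step. Its square is always $e^{\pm O(\eta)}\tau_i$. Thus $u_i=e^{\pm O(p\eta)}\psi_i$. □

By (5) and (10), $\int\nu^2=\tilde O(m)$, and so $\int\nu=\tilde O(\sqrt m)$. There are therefore $\tilde O(\sqrt m)$ phases. The number of steps that are not cut short is
$$O\Big(\sum_j\int\frac{\nu_j}{\eta\sqrt\beta}\Big)=\tilde O\Big(\sqrt{K/\beta}\int\nu\Big)=\tilde O(K\sqrt m).$$
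The same bound holds for the remaining steps. In one phase a block takes at most $1+\beta^{-1/2}=O(\sqrt m)$ steps.

### 3.3 Avoiding dense matrix-vector products

Let $\lambda=\lceil\min\{m/\sqrt S,\ m^\delta\}\rceil$, so that $S+m^{3/2}=O(m^2/\lambda^2)$. We supply $Q$ and the matrices $F\Gamma_a$ in amortized time $\hat O(Km+m^2/\lambda)$ per phase.

Fix a large constant $J$. Let $\eta'$ be $\eta$ times a sufficiently small constant that depends on $J$. By Claim 3.1, all eigenvalues of $G$ lie between $R^{-O(1)}$ and $R^{O(1)}$.

We use two known results, both of which hold with high probability.

- **Row sampling** [27]. For a matrix $\mathcal M$ with $n'$ independent columns, one can find $\tilde O(n')$ rescaled rows whose Gram matrix is within a factor $1\pm\eta'$ of $\mathcal M^T\mathcal M$. This takes $\tilde O(1)$ products with $\mathcal M$ and $\mathcal M^T$, and $\tilde O(1)$ solves in $\mathcal M^T\mathcal M$.
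- **Laplacian solving** [26]. Take a connected graph with $m'$ edges, weights between $R^{-O(1)}$ and $R^{O(1)}$, and one grounded vertex. In time $\tilde O(m')$ one can build an operator within any prescribed $R^{-O(1)}$ of the inverse Laplacian. It is a composition of $\tilde O(1)$ linear maps, each with $\tilde O(m')$ nonzero coefficients of size at most $R^{O(1)}$.

**Claim 3.4.** *At the start of a phase we can find $\tilde G=\tilde C^T\tilde C$ within a factor $1\pm O(\eta')$ of $G$, in time $\tilde O(Km)$ plus $\tilde O(1)$ products with the previous $Q$. The matrix $\tilde C$ has $\tilde O(m)$ rows of short dyadic numbers, and each row can be written down in time $\tilde O(m)$. An exact product with $\tilde G$ takes time $\tilde O(S)$.*

*Proof.* Suppose that an arc $e=(v,v')$ has variables $i,i'$ and coupling column $A_e$. Put $\kappa_e=(\Lambda_{ii}^{-2}+\Lambda_{i'i'}^{-2})^{-1}$. Eliminating from (3) the multiplier of the equation that joins $i$ and $i'$ gives
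$$\|C_j\zeta\|^2=\min_\pi\sum_e\kappa_e\,(A_e^T\zeta+\pi_v-\pi_{v'})^2 .$$
Ground one vertex in each block. Then $\zeta^TG\zeta=\min_\pi\|\mathcal M(\zeta,\pi)\|^2$, where $\mathcal M$ has at most $S$ columns and $O(Km)$ rows with $O(1)$ nonzero entries each.

Block elimination reduces a system in $\mathcal M^T\mathcal M$ to Laplacian systems and one system in $G$. We solve the latter by Richardson iteration, preconditioned with the previous $Q$. In the first phase a multiple of the identity serves as preconditioner. So we can sample $\tilde O(S)$ rows of $\mathcal M$.

Minimizing over $\pi$ in the sampled problem leaves a residual vector that is linear in $\zeta$. The Gram matrix of this linear map approximates $G$. We sample $\tilde O(m)$ of its rows, with the same preconditioner.

Finally, replace the inverse Laplacians of the sampled graphs by the operators above, and round all coefficients to enough binary places. There are only $\tilde O(1)$ factors, so $\tilde O(1)$ places suffice, and exact evaluation involves only short numbers. A row of $\tilde C$ is obtained by applying the transposed operator of one block to a unit vector. □

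The definition of $\delta$ gives
$$\mathrm{MM}(m,m,b)=\hat O(\sqrt b\,m^2/\lambda)\qquad\text{for }\lambda^2\le b\le m/\lambda. \tag{11}$$
At the lower end this holds because $\lambda^2=O(m^\alpha)$. At the upper end it holds because $m^\omega=O(m^{5/2}/\lambda^{3/2})$. Convexity covers the values in between.

**Claim 3.5.** *For $b\le m/\lambda$, we can multiply $b$ vectors in time $\hat O(\sqrt b\,m^2/\lambda)$ by any of the following: an explicit matrix with $m$ rows and at most $m/\lambda$ columns, or its transpose; $\tilde G$; and, after preprocessing in time $\hat O(m^\omega)$, $\tilde G^{-1}$.*

*Proof.* Splitting the explicit matrix into $b\times b$ pieces gives time $\hat O(b^{\omega-2}m^2/\lambda)$. If $b\ge\lambda^2$, we write down $\tilde C$, or use the stored matrix $\tilde G^{-1}$, and apply (11).

Let $b<\lambda^2$. Separate products with $\tilde G$ cost $\tilde O(bS)$, which is within the bound. For $\tilde G^{-1}$, scale $\tilde G$ to an integer matrix and prepare Theorem 2.1 for every power of two $t\le\lambda$, with $T=S+m^{3/2}$. Choose $t=\Theta(\lambda/\sqrt b)$. Then $tbT=O(\sqrt b\,m^2/\lambda)$. Also $tb=O(\lambda^2/t)=O((m/t)^\alpha)$, so
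$$\mathrm{MM}(m,m/t,tb)\le t\cdot\mathrm{MM}(m/t,m/t,tb)=\hat O(m^2/t)=\hat O(\sqrt b\,m^2/\lambda).\qquad\square$$

An outdated factor $F$ is repaired by randomized subspace iteration, as in [14].

**Claim 3.6.** *Let $H=F^T\tilde GF$ have all its eigenvalues between $R^{-O(1)}$ and $R^{O(1)}$. Suppose that at most $b\le m/\lambda$ of them lie outside $[1-\chi,1+\chi]$, where $R^{-1}\le\chi\le1/100$. With high probability we can find $F'=(I+Z_1Z_2^T)F$, where $Z_1$ and $Z_2$ are $m\times b$, such that $\|F'^T\tilde GF'-I\|\le12\chi$. This takes $\tilde O(1)$ products of $\tilde G$ and $Q=FF^T$ with $b$ vectors, and $\hat O(mb^{\omega-1})$ further time.*

*Proof.* Draw $\theta$ uniformly from $[1,1+\chi]$ and a Gaussian $m\times b$ matrix $\Omega$. With high probability $\theta$ is at distance at least $R^{-O(1)}$ from every eigenvalue of $H$.

For $a$ a large multiple of $L$, compute $Z=(\tilde GQ-\theta I)^a\Omega$. Change its column basis so that $Z^TQZ=I$. The columns of $O_1=F^TZ$ then form an orthonormal basis for the range of $(H-\theta I)^aF^T\Omega$. Let $D_1=(O_1^THO_1)^{-1/2}=(Z^TQ\tilde GQZ)^{-1/2}$, and set
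$$F'=F\big(I+O_1(D_1-I)O_1^T\big)=\big(I+QZ(D_1-I)Z^T\big)F .$$

In an eigenbasis of $H$, split $F^T\Omega$ into $\Omega_1$ and $\Omega_2$. Here $\Omega_1$ consists of the $b$ rows whose eigenvalues are farthest from $\theta$. With high probability $\|\Omega_2\Omega_1^{-1}\|\le R^{O(1)}$. So $(H-\theta I)^a$ is within $R^{O(1)}(2\chi)^a$ of $(H-\theta I)^aF^T\Omega\,[\Omega_1^{-1}\ \ 0]$, whose range is that of $O_1$.

Let $v$ be a unit vector orthogonal to this range. Then $\|(H-\theta I)^av\|\le R^{O(1)}(2\chi)^a$. Its component on eigenvalues more than $4\chi$ from $\theta$ therefore has norm at most $R^{O(1)}2^{-a}$. The other eigenvalues are within $5\chi$ of $1$. Hence
$$\|(H-I)v\|\le6\chi,\qquad\|H^{-1/2}(H-I)v\|\le6\chi .$$

Now split $F'^T\tilde GF'-I$ along the range of $O_1$ and its complement. The first diagonal block is zero, and the second has norm at most $6\chi$. The off-diagonal block sends $v$ to $(H^{1/2}O_1D_1)^TH^{-1/2}(H-I)v$. Since $H^{1/2}O_1D_1$ has orthonormal columns, this block also has norm at most $6\chi$. □

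Let $P=\max\{1,\lfloor(\eta'^2m/\lambda)^{1/(2J)}\rfloor\}$. We keep factors $F_J,\dots,F_0$ and use $F=F_0$. In phase $i=0,1,\dots$, we compute $\tilde G$ and find the largest $l\le J$ such that $P^l$ divides $i$.

- If $l=J$, we set $F_J=\tilde G^{-1/2}$ and do the preprocessing of Claim 3.5.
- If $l<J$, we obtain $F_l$ from $F_{l+1}$ by Claim 3.6, with $b=\lfloor P^{2l+2}/\eta'^2\rfloor$.

In both cases the factors below level $l$ are then set equal to $F_l$. Only $F_J$ is stored explicitly. A product with $Q$ consists of one solve in an old $\tilde G$ and at most $2J$ low-rank corrections, so it meets the time bound of Claim 3.5.

It remains to check the hypothesis of Claim 3.6. The quantity $\|\ln(G_1^{-1/2}G_2G_1^{-1/2})\|_F$ is the least value of $\int\|G^{-1/2}\dot GG^{-1/2}\|_F$ over paths from $G_1$ to $G_2$ [2, Chapter 6]. By (8), this integral is $O(\eta)\le1$ over one phase. So if $G_1$ and $G_2$ are at most $P^{l+1}$ phases apart, at most $b$ eigenvalues of $G_1^{-1}G_2$ lie outside $[e^{-\eta'},e^{\eta'}]$.

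By the Courant–Fischer theorem, the hypothesis therefore holds with $\chi=O(\eta'+\chi_{l+1})$, where $\chi_{l+1}$ is the error that $F_{l+1}$ had when it was set. The error grows by a constant factor per level. By the choice of $\eta'$ it is at most $\eta$ at level $0$.

### 3.4 Running time

Level $J$ costs $\hat O(m^\omega)$ once in $P^J$ phases, which is $\hat O(m^2/\lambda)$ per phase. A lower level $l$ costs $\hat O(P^{l+1}m^2/\lambda)$ at most once in $P^l$ phases. Since $P\le m^{1/(2J)}$ and $J$ is arbitrary, this is again $\hat O(m^2/\lambda)$ per phase.

Each phase needs $\tilde O(\sqrt m)$ Gaussian columns multiplied by $F$. When we form $F_J$, we draw the $\tilde O(m)$ columns for the next $P^J$ phases and multiply them by $F_J$. When we form $F_l$, we apply its rank-$b$ correction to copies of the level-$(l+1)$ columns for the next $P^l$ phases.

If $b\ge\lambda^2$, the cost of this correction is covered by (11). Otherwise it is $\tilde O(P^lm^{3/2}\lambda^2)=\tilde O(P^lm^2/\lambda)$, because $\delta\le1/6$. No column influences the algorithm before its own phase, so the columns are fresh.

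Next consider the blocks. After multiplication by $2/(\mu\beta)$, the objective of a block is standard self-concordant. During a step its minimizer moves by $O(\beta^{-1/2}\int\nu_j)=O(\eta)$ in the local norm. So $\tilde O(1)$ Newton iterations find the new minimizer [23].

Each Newton iteration, and each product with $C_j$, is a Laplacian solve. A step therefore takes time $\tilde O(m)$, and all steps together take time $\tilde O(Km^{3/2})$. The initial minimizers are analytic centers. Path following reaches them from $x^\circ$ in $\tilde O(\sqrt m)$ Newton iterations per block [23]. The final vector $\Delta$ is found by Richardson iteration.

We finally address precision. The analysis defines $x$, $C$ and $G$ exactly as functions of the state. Computed values serve only to choose controls and step lengths, and Claim 3.3 tolerates errors of size $R^{-O(1)}$ in them.

Each factor $F$ comes from $\tilde O(1)$ products, inverses and inverse square roots of matrices with condition number $2^{\tilde O(1)}$. Short numbers suffice for these, also with fast matrix multiplication [8]. Errors in $F$ do not accumulate, since $F$ is built from at most $J+1$ phases.

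The returned point has all coordinates at least $R^{-20}$. Its rounding errors in flow conservation can therefore be removed along a spanning tree of each block.

**Theorem 3.1.** *There is an algorithm that, given an instance of the coupled circulation problem and an interior point as above, minimizes $\|Af-h\|_1$ within additive error $1/R$ with high probability, in time*
$$\hat O\big((K+\sqrt S)\,m^{3/2}+m^{5/2-\delta}\big).$$

## 4 Maximum multicommodity flow

The input is a directed graph without isolated vertices, integer capacities $c(e)\in[1,U]$, and $k$ distinct pairs $(s_j,t_j)$ with $s_j\ne t_j$. The pairs have $K$ distinct sources. We want to maximize the total flow. We first discard the pairs whose sink cannot be reached. If any pair remains, the optimum lies in $[1,mU]$.

As in [12, 17], we group the commodities by source. The block of a source $s$ is formed by adding a return arc $(t_j,s)$ for each of its commodities and keeping the strongly connected component of $s$. A nonnegative circulation in this block is a flow from $s$ that delivers to each sink the amount on its return arc.

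To get an interior point, close every arc into a walk through $s$, using one out-tree and one in-tree. The sum of these walks is a circulation with values between $1$ and $O(m)$, and it can be computed in linear time. We set all lower bounds to $0$ and all upper bounds to a large polynomial in $mU$. One more block consists of loops with values $y(e)\in[0,U]$.

To test a value $\phi\ge1$, we use the coupling equations
$$\sum_sf^s(e)+y(e)=c(e)\quad\text{for every edge }e,\qquad\text{total flow on return arcs}=\phi. \tag{12}$$
After padding with zero rows, this is an instance of Section 3 with $O(m)$ rows, $K+1$ blocks and $S=O(m+Kn)$.

If $\phi$ is at most the optimum, the algorithm returns a residual of at most $1/R$. Conversely, suppose that the residual is at most $1/R$. Dividing the flow by $1+1/R$ makes it feasible, with value at least $(1-2/R)\phi$. We take $R\ge10/\varepsilon$ and find $\phi$ by binary search.

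The output is one flow for each source, together with the amounts delivered to its sinks. Any path decomposition of these flows separates the commodities. An undirected edge is handled by two opposite arcs that share one row of (12).

**Theorem 4.1.** *For integer capacities at most $U$ and commodities with $K$ distinct sources, a $(1+\varepsilon)$-approximation to the maximum multicommodity flow can be computed with high probability in time $\hat O(\sqrt{Kn}\,m^{3/2}+m^{5/2-\delta})$.*

## 5 Maximum concurrent flow

Commodity $j$ now has an integer demand $d(j)\in[1,U]$. We seek the largest $\phi$ such that the amounts $\phi\,d(j)$ can all be routed together. If some sink cannot be reached, the optimum is zero. Otherwise it lies in $[1/(kU),\,mU]$.

We use the same blocks, but give the return arc of commodity $j$ the lower bound $\phi\,d(j)$. We drop the last equation of (12). Multiplying the circulations of Section 4 by $mU^2+1$ gives interior points.

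The minimum residual is zero whenever $\phi$ is achievable. A residual of at most $1/R$ yields a feasible flow of throughput at least $\phi/(1+1/R)$. Binary search applies as before.

**Theorem 5.1.** *For integer capacities and demands at most $U$ and commodities with $K$ distinct sources, a $(1+\varepsilon)$-approximation to the maximum concurrent flow can be computed with high probability in time $\hat O(\sqrt{Kn}\,m^{3/2}+m^{5/2-\delta})$.*

## 6 Minimum cost multicommodity flow

Finally, each edge has an integer cost $b(e)\in[0,U]$ per unit of flow, and the total cost may not exceed an integer budget $B\in[1,U]$. We add to the instance of Section 5 a loop $y_0\in[0,U]$ and the equation
$$\sum_s\sum_eb(e)f^s(e)+y_0=B .$$
Every column still has $O(1)$ nonzero entries. If all sinks can be reached, routing each demand along a simple path shows that the optimum is at least $1/(knU^2)$. Since $B\ge1$, dividing by $1+1/R$ restores the budget as well as the capacities.

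**Theorem 6.1.** *For integer capacities, demands, costs and a positive integer budget, all at most $U$, and commodities with $K$ distinct sources, a $(1+\varepsilon)$-approximation to the maximum cost-bounded concurrent flow can be computed with high probability in time $\hat O(\sqrt{Kn}\,m^{3/2}+m^{5/2-\delta})$.*

For background on flows and path decompositions, see [1].
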